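# The Unavoidable Cost of Stimulus Mixing in Neural Population Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Cortical neurons combine their responses to simultaneously presented stimuli, and this mixing has been proposed as a cause of set size effects. Existing analyses fix the tuning curves, so they cannot separate the cost of mixing from the cost of a poor code. Here, we optimize over all tuning curves and all decoders, for Poisson neurons with a given single-stimulus Fisher information $J$. For $N$ stimuli on a circle and large $J$, we prove that the smallest worst-case mean squared error has order $(\log N)/J$ when responses are summed and $(N\log N)/J$ when they are averaged. Bounded heterogeneity in the mixing weights cannot remove the logarithm. We also find the optimal order for power-law mixing with every finite exponent $\nu\ge1/2$, and show that linear mixing is the critical case. An analogue of Kraft's inequality determines exactly which set size curves a single code can achieve, and optimal codes must spread their information over many tuning widths. For stimuli with three or more dimensions, the cost of summation is at least $\log^2N$, and this order is attained under a tolerance-based measure of error.

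## Introduction

A visual scene rarely contains just one object. When several objects drive a cortical neuron, its response is often close to an average, or a power mean, of its responses to each alone (Britten and Heuer, 1999; Zoccolan et al., 2005; Busse et al., 2009). Orhan and Ma (2015) showed that such *stimulus mixing* can greatly reduce the accuracy of a population with von Mises tuning. In simulations with up to six stimuli, the cost grew with set size, and they proposed mixing as a source of set size effects that requires no limit on total activity. They also asked which code is best under a budget on the squared derivatives of the responses, and solved a local, two-neuron version of this problem.

Whether mixing *must* produce a set size effect is a global question. The Fisher matrix cannot settle it, because it ignores confusions between distant stimuli (Bethge et al., 2002; Kim et al., 2020) and degenerates when stimuli coincide (Keemink et al., 2018). Sharp global rates are known for a fixed number of sources and fixed smooth tuning. For $N$ equal Poisson sources, the worst-case error then falls only as the $2N$-th root of the gain (Hundrieser et al., 2025; see also Heinrich and Kahn, 2018). For two optical sources, redesigning the measurement removes the degeneracy (Tsang et al., 2016). These results leave open how the error of the best code depends on $N$.

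In this article, we determine this dependence. Our lower bounds allow any number of neurons, any firing rates and any tuning shapes. The main idea is to assign each neuron an effective tuning width at each stimulus, which divides the Fisher information among scales. For each scale, we then construct a scene in which only the information near that scale is useful. Matching upper bounds come from explicit multiscale codes.

## Materials and Methods

### Encoding model and measures of error

| Symbol | Meaning |
|---|---|
| $N$, $d$ | Set size and stimulus dimension |
| $f_k$, $h_k$ | Tuning curve of neuron $k$ and its square root |
| $J$ | Budget of single-stimulus Fisher information |
| $\nu$, $w_{ki}$ | Mixing exponent and mixing weights |
| $\mathcal E$, $\mathcal E^-$ | Mean squared error and its tolerance-based version |
| $R_N$, $R_N^-$ | Their worst-case means under the best decoder |

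*Table 1: Main symbols.*

Stimuli lie on the torus $\mathbb T^d=(\mathbb R/\mathbb Z)^d$. A *code* $f$ is a finite family of tuning curves $f_k\ge0$ such that each $h_k=\sqrt{f_k}$ is Lipschitz. Its Fisher information about a single stimulus, averaged over stimuli, is

$$J(f)=4\sum_k\int_{\mathbb T^d}|\nabla h_k|^2 .$$

The constraint $J(f)\le J$ is the Poisson counterpart of the derivative budget of Orhan and Ma (2015).

A *scene* is a list $S=(s_1,\dots,s_N)$ of items, with repetitions allowed. Spike counts are independent Poisson variables, whose means follow one of two rules:

$$\Lambda_k=\Big(\sum_i f_k(s_i)^\nu\Big)^{1/\nu},\qquad \tfrac12\le\nu<\infty, \tag{1}$$

$$\Lambda_k=\sum_i w_{ki}f_k(s_i),\qquad 1/A\le w_{ki}\le A. \tag{2}$$

We call Equation 1 with $\nu=1$ *summation*. A decoder knows $N$, the code and the rule, and reports a scene $T=(t_1,\dots,t_N)$. Its error is

$$\mathcal E(S,T)=\min_\pi\frac1N\sum_i|s_i-t_{\pi(i)}|^2,$$

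where $\pi$ ranges over permutations. We also use the fraction of items missed at tolerance $t$, and its integral:

$$\mathrm{miss}_t(S,T)=\min_\pi\frac1N\#\{i:|s_i-t_{\pi(i)}|>t\},\qquad \mathcal E^-=\int_0^\infty2t\,\mathrm{miss}_t\,dt.$$

The two errors differ only in that $\mathcal E^-$ permits a different permutation at each tolerance, so $\mathcal E^-\le\mathcal E$. Let $R_N(f)$ be the infimum over decoders of $\sup_S\mathbb E\,\mathcal E$, and define $R_N^-(f)$ likewise.

Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $d$, $\nu$ and $A$.

### From discrimination to estimation

We use two standard identities for product Poisson laws $P_\Lambda$. The Hellinger affinity of $P_\Lambda$ and $P_{\Lambda'}$ is $\exp(-\frac12\|\sqrt\Lambda-\sqrt{\Lambda'}\|^2)$, so their total variation distance satisfies

$$\mathrm{TV}(P_\Lambda,P_{\Lambda'})\le\|\sqrt\Lambda-\sqrt{\Lambda'}\|. \tag{3}$$

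The second identity is

$$\mathbb E_\Lambda\Big[\frac{dP_{\Lambda+a}}{dP_\Lambda}\frac{dP_{\Lambda+a'}}{dP_\Lambda}\Big]=\exp\sum_k\frac{a_ka'_k}{\Lambda_k}. \tag{4}$$

All our lower bounds follow Assouad's method (Tsybakov, 2009), applied to a random scene with a uniform shift $z\in\mathbb T^d$. Given $z$, the scene lies in a union of sets $X_a$ that are more than $2t$ apart. Let $n_a$ count the items in $X_a$, and let $\hat n_a$ count the reported points within $t$ of $X_a$. A pair matched within $t$ contributes equally to both counts. Hence

$$N\,\mathrm{miss}_t\ge\tfrac12\sum_a|n_a-\hat n_a|. \tag{5}$$

Now condition on $z$ and on all items but one. Suppose the last item falls with probability at least $p$ in each of two sets, one inside $X_a$ and one disjoint from it. The two values of $n_a$ differ by one, so

$$\mathbb E|n_a-\hat n_a|\ge p\,(1-\mathrm{TV}), \tag{6}$$

where TV is the distance between the two conditional laws of the spike counts.

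### Lower bounds from scenes on a line

**Fisher information at a given scale:** Let $e_1$ be the first coordinate vector. Define the maximal slope and the *effective tuning width* of neuron $k$ at $x$ by

$$g_k(x)=\sup_{t\ne0}\frac{|h_k(x+te_1)-h_k(x)|}{|t|},\qquad \ell_k(x)=\frac{h_k(x)}{g_k(x)}.$$

With $\theta(u)=\min(u,u^{-2})$, the information at scale $L$ is

$$J_L=\sum_k\int g_k^2\,\theta(L/\ell_k),$$

where the integrand is zero if $g_kh_k=0$. The Hardy–Littlewood maximal theorem, applied along lines, gives $\sum_k\int g_k^2\lesssim J(f)$. Since $\theta$ has bounded sums along geometric sequences of ratio 2, for every $L$ we have

$$\sum_{m\in\mathbb Z}J_{2^mL}\lesssim J(f). \tag{7}$$

**Proposition 1.** *Let $J(f)\le J$ and $J\ge N^3$.*

*(a) Under either mixing rule, $R_N^-(f)\gtrsim1/J$.*

*(b) Under Equation 1 with $\nu>1$, $R_N^-(f)\gtrsim N^{1-1/\nu}/J$.*

*(c) Under Equation 2, there are constants $N_0,c_0$ such that, whenever $N\ge N_0$ and $JL^2\le c_0\sqrt N$,*

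$$\frac1{R_N^-(f)}\lesssim J_L+\frac1{L^2}+\frac J{\sqrt N}. \tag{8}$$

*Proof.* We use sites $x_m=z+mLe_1$ and tolerances $t<L/2$. For adjacent sites $x,x'$, averaging over $z$ gives $\mathbb E\|h(x)-h(x')\|^2\le L^2J/4$. In each part, $J\ge N^3$ ensures that the sites fit in a segment of length $1/2$.

(a) Take $L=c/\sqrt J$. Put item $i$ on $x_{2i-1}$ or $x_{2i}$, by independent fair choices. Under either rule, $\sqrt{\Lambda_k}$ is a norm of the vector $(h_k(s_i))_i$. Moving one item therefore changes it by at most $C|h_k(x)-h_k(x')|$. For small $c$, the mean of TV is at most $1/2$. Equations 5 and 6 give $\mathbb E\,\mathrm{miss}_t\ge1/8$, and so $R_N^-\gtrsim L^2$.

(b) By (a), we may assume $N\ge4$. Put $\lfloor N/2\rfloor$ items on $x_1$, put $\lceil N/2\rceil-1$ on $x_2$, and put the last on either site at random. For $a,b\ge0$ and $N/4\le y\le3N/4$,

$$\Big|\frac{d}{dy}\big(ya^{2\nu}+(N-y)b^{2\nu}\big)^{1/2\nu}\Big|\le(N/4)^{1/2\nu-1}|a-b|.$$

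Indeed, the bracket is at least $(N/4)\max(a,b)^{2\nu}$, and $|a^{2\nu}-b^{2\nu}|\le2\nu\max(a,b)^{2\nu-1}|a-b|$. Thus the mean of TV is at most $1/2$ for $L^2=cN^{2-1/\nu}/J$. It follows that $R_N^-\gtrsim L^2/N$.

(c) We first show that, for one neuron and adjacent sites $x,x'$ among $x_1,\dots,x_K$,

$$\frac{(f(x)-f(x'))^2}{\sum_{m\le K}f(x_m)}\lesssim L^2\sum_{y\in\{x,x'\}}g(y)^2\Big[\theta\big(L/\ell(y)\big)+\frac1K\Big]. \tag{9}$$

Assume that the numerator is nonzero, and let $y$ be the site with the larger response.

- If $\ell(y)\le4L$, the left side is at most $h(y)^2=L^2g(y)^2(\ell(y)/L)^2$, which suffices.
- If $\ell(y)>4L$, then $h\ge h(y)/2$ at all sites within $\ell(y)/2$ of $y$. There are at least $\min(K,\ell(y)/2L)$ such sites. The numerator is at most $4h(y)^2L^2g(y)^2$, and Equation 9 follows.

For a large constant $C_1$, set

$$M=\big\lceil C_1L^2(J_L+J/\sqrt N)\big\rceil,\qquad K=2\lfloor N/(3M)\rfloor.$$

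If $c_0$ is small and $N_0$ is large, then $M\le\sqrt N/3$ and $K\ge N/(3M)\ge\sqrt N$. Put $M$ items on each of $K$ sites. For each pair $(x_{2i-1},x_{2i})$, add one item on either site at random. Put any remaining items on $x_1$.

Every such scene has $\Lambda_k\ge(M/A)\sum_mf_k(x_m)$. By Equation 9, moving one added item gives

$$\mathbb E\|\sqrt\Lambda-\sqrt{\Lambda'}\|^2\le\mathbb E\sum_k\frac{(\Lambda_k-\Lambda'_k)^2}{\Lambda_k}\le\frac{CL^2(J_L+J/K)}M\le\frac14 .$$

Equations 3, 5 and 6 yield $\mathbb E\,\mathrm{miss}_t\gtrsim K/N\gtrsim1/M$. Hence $R_N^-\gtrsim L^2/M$, which is Equation 8. ∎

### A lower bound from hierarchically clustered scenes

Each scene above is difficult at one scale. In three dimensions, the same items can provide the masking background at all scales at once.

**Proposition 2.** *Let $d\ge3$, $J(f)\le J$ and $J\ge N^3$. Under Equation 2, $R_N^-(f)\gtrsim(\log N)^2/J$.*

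*Proof.* By Proposition 1(a), we may assume that $N$ is large. We will choose a small constant $\eta$ and then a smaller constant $\varepsilon$.

**The scene:** Put $n=\lfloor\log_{64}(N/2)\rfloor$, $\delta^2=\varepsilon n/J$ and $L_j=8^j\delta$. The *leaves* are the $64^n$ points

$$z+\sum_{j=1}^nL_j\xi_j,\qquad \xi_j\in\{0,1,2,3\}^3\times\{0\}^{d-3}.$$

They fit in a cube of side $1/2$. A *cluster of level $j$* consists of the $64^j$ leaves that share $\xi_{j+1},\dots,\xi_n$. Its diameter is less than $6L_j$. Distinct clusters of level $j-1$ are more than $L_j/2$ apart.

Put one item on every leaf. For each cluster $Q$ of level at least one, independently add an *extra item* on a uniformly chosen leaf of $Q$. Put the remaining items on a fixed leaf.

**Information at each level:** Let $F_k$ be the sum of $f_k$ over the leaves. Neurons with $F_k=0$ are silent and can be discarded. For a leaf $x$, let $Q_j(x)$ be its cluster of level $j$, and let $H_{k,j}(x)$ be the mean of $h_k$ on that cluster.

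We use the pointwise Sobolev inequality (Hajłasz, 1996). It provides $u_k\ge0$ with $\int u_k^2\lesssim\int|\nabla h_k|^2$ such that, outside a null set of points,

$$|h_k(x)-h_k(y)|\le|x-y|\,(u_k(x)+u_k(y)).$$

Let $G_k(x)$ be 12 times the largest mean of $u_k$ over the clusters $Q_0(x),\dots,Q_n(x)$. Then

$$|h_k(x)-H_{k,j}(x)|\le L_jG_k(x),\qquad \mathbb E\sum_kG_k(x)^2\lesssim J. \tag{10}$$

The expectation is over $z$ and a uniform leaf $x$. The second bound follows from Doob's $L^2$ inequality, because cluster means form a martingale and each leaf is uniform on the torus.

Let $i_k(x)$ be the least $i\in\{0,\dots,n\}$ with $h_k(x)\le2L_iG_k(x)$, or infinity if there is none. When $i_k(x)=i<\infty$,

$$f_k(x)\le4\cdot64^i\delta^2G_k(x)^2,\qquad f_k(x)^2/F_k\lesssim\delta^2G_k(x)^2. \tag{11}$$

The first bound is the definition. For the second, if $i\ge1$, minimality and Equation 10 give $H_{k,i-1}(x)\ge h_k(x)/2$. Hence $F_k\ge64^{i-1}f_k(x)/4$, which also holds for $i=0$.

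We further have

$$\sum_j64^jH_{k,j}(x)^2\lesssim F_k. \tag{12}$$

To see this, let $\sigma_i$ be the $\ell^2$ norm of $h_k$ on $Q_i(x)\setminus Q_{i-1}(x)$, with $Q_{-1}$ empty. Cauchy–Schwarz gives $8^jH_{k,j}\le\sum_{i\le j}8^{i-j}\sigma_i$. Young's convolution inequality and $\sum_i\sigma_i^2=F_k$ then give Equation 12.

Define

$$\beta_i(x)=\delta^2\sum_kG_k(x)^2\Big[\mathbf 1\{i_k(x)=i\}+\frac{64^iH_{k,i}(x)^2}{F_k}\Big].$$

Equations 10 and 12 give $\mathbb E\sum_i\beta_i(x)\lesssim\varepsilon n$.

**Good clusters:** Call a leaf $x$ *good at level $j$* if

$$\sum_{i=j-m}^j\beta_i(x)\le\eta(m+1)\quad\text{for all }0\le m\le j. \tag{13}$$

For fixed $x$, select the largest bad level together with an interval that violates Equation 13, and repeat below that interval. The selected intervals are disjoint and cover all bad levels. There are therefore at most $\sum_i\beta_i(x)/\eta$ bad levels.

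If $\varepsilon/\eta$ is small, at least half of the levels $1,\dots,n$ have probability at most $1/256$ of being bad. Fix such a level $j$. By Markov's inequality, with probability at least $1/2$ over $z$ and a uniform cluster $Q$ of level $j$, at most $1/128$ of the leaves of $Q$ are bad. Call such a cluster good. Each of its 64 children contains at least $64^j/128$ good leaves.

**Hiding the extra item:** Fix $z$, a good cluster $Q$, and all items except the extra item of $Q$. Let $\Gamma$ be the set of good leaves in one child of $Q$, and let $H_k$ be the mean of $h_k$ on $Q$.

If the extra item is at $x$, the rates are $\Lambda_k^0+w_kf_k(x)$, where $\Lambda_k^0\ge F_k/A$. Let $P_\Gamma$ be the law of the counts when $x$ is uniform on $\Gamma$. Let $P_*$ be the Poisson law with rates $\Lambda_k^0+w_kH_k^2$, which is the same for every child. We show that $P_\Gamma$ is close to $P_*$.

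For every $x\in Q$,

$$|f_k(x)-H_k^2|\le f_k(x)\mathbf 1\{i_k(x)\le j\}+3L_jG_k(x)H_k. \tag{14}$$

If $i_k(x)>j$, this follows from Equation 10 and $h_k(x)\le2H_k$. Otherwise, it follows from $H_k\le3L_jG_k(x)$.

For $0\le m\le j$, define nonnegative vectors by

$$b_k^m(x)=\frac{f_k(x)\mathbf 1\{i_k(x)=j-m\}+3L_jG_k(x)H_k\mathbf 1\{m=0\}}{\sqrt{F_k}},$$

and put $B^m=b^0+\dots+b^m$. The terms containing $f_k$ have disjoint supports in $k$. Equations 11 and 13 therefore give

$$\|B^m(x)\|^2\lesssim\eta(m+1)\qquad(x\in\Gamma). \tag{15}$$

In the next two displays, expectations are over uniform leaves of $\Gamma$. Since $\mathbb Ef_k\le F_k/|\Gamma|$, for $m\ge1$ we have

$$\|\mathbb Eb^m\|^2\le\frac1{|\Gamma|}\,\mathbb E\sum_kf_k\mathbf 1\{i_k=j-m\}\lesssim64^{-m}\eta(m+1), \tag{16}$$

again by Equations 11 and 13. For $m=0$, the final bound follows from Equation 15.

Equations 4 and 14 bound $1+\chi^2(P_\Gamma\|P_*)$ by $\mathbb E\exp(A^3\langle B^j(x),B^j(x')\rangle)$, with $x,x'$ independent. We telescope this expression in $m$. At step $m$, the inner product grows by at most $\langle b^m(x),B^m(x')\rangle+\langle B^m(x),b^m(x')\rangle$. Thus

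$$\chi^2(P_\Gamma\|P_*)\lesssim\sum_me^{C\eta(m+1)}\|\mathbb Eb^m\|\,\|\mathbb EB^m\|\lesssim\eta\sum_{m\ge0}(m+1)e^{C\eta(m+1)}8^{-m}.$$

For small $\eta$, the divergence is at most $1/4$, so $\mathrm{TV}(P_\Gamma,P_*)\le1/4$. The laws belonging to two different children are consequently within $1/2$ of each other.

**Summing over levels:** Apply Equation 6 with $p=1/128$ to one child of each good cluster. Then apply Equation 5 to the clusters of level $j-1$. For $t<L_j/4$, we obtain $\mathbb E\,\mathrm{miss}_t\gtrsim64^{n-j}/N\gtrsim64^{-j}$. The tolerances in $(L_{j-1}/4,L_j/4)$ therefore contribute at least $c\delta^2$ to $\mathbb E\,\mathcal E^-$. At least $n/2$ levels contribute, giving $R_N^-\gtrsim n\delta^2\gtrsim n^2/J$. ∎

### A multiscale code on the circle

**Proposition 3.** *Let $d=1$ and $J>0$, and use Equation 1.*

*(a) If $\nu=1$ and $\kappa>0$ is nondecreasing with $\sum_{N\ge1}1/(N\kappa(N))\le1$, then a single code with $J(f)\le J$ has $R_N(f)\lesssim\kappa(N)/J$ for every $N$.*

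*(b) If $\nu\ne1$, then for each $N$ some code with $J(f)\le J$ has $R_N(f)\lesssim\max(1,N^{1-1/\nu})/J$.*

*Proof.* **The code:** Let $L_j=2^{j-n}$ for $0\le j\le n$, and call the dyadic arcs of length $L_j$ the arcs of level $j$. For an arc $I$ of level $j\ge1$, let $\tau_I$ be the symmetric tent of height one supported on $I$. Let $\rho_I(s)=(1-\mathrm{dist}(s,I)/L_j)_+$. We assign two neurons to $I$:

$$f_I^\pm=\lambda_j\big(\rho_I^{2\nu}\pm\tau_I/2\big)^{1/\nu},\qquad\lambda_j=4^ja_j.$$

The allocation $a_j$, chosen below, satisfies $\lambda_j\ge1$ and $\sum_ja_j\lesssim1$.

Each $\sqrt{f_I^\pm}$ has Lipschitz constant at most $C\sqrt{\lambda_j}/L_j$ and vanishes outside $I$ and its two neighbors. Hence $J(f)\le CL_0^{-2}$. We can choose $n$ so that $J(f)\le J$ and $L_0^2\asymp1/J$, unless $J\lesssim1$, in which case the proposition is trivial.

**From tent coefficients to stimuli:** Put $c_I(S)=\sum_i\tau_I(s_i)$ and $\omega(u)=\min(|u|,u^4)$. For any two scenes, with $e_I=c_I(S)-c_I(T)$, we claim that

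$$N\mathcal E(S,T)\lesssim NL_0^2+\sum_I|I|^2\omega(e_I). \tag{17}$$

Small discrepancies enter only to the fourth power because items are counted by integers.

Let $U(x)=\#\{s_i\le x\}-\#\{t_i\le x\}$ on $[0,1)$. Write $U_I$ for its mean on $I$, write $\bar U$ for its overall mean, and let $p$ be an integer nearest to $\bar U$. The means of $U$ on the two halves of $I$ differ by $e_I$. If $I^r$ denotes the $r$-th ancestor of $I$, then

$$|U_I-\bar U|\le\tfrac12\sum_{r\ge1}|e_{I^r}|. \tag{18}$$

Lift both scenes to sorted periodic sequences on the line, and pair $s_i$ with $t_{i-p}$. Exactly $|U(x)-p|$ pairs straddle $x$, all in the direction given by the sign of $U(x)-p$. If $q\ge1$ pairs straddle the whole of $I$, it follows that $|U_I-\bar U|\ge q-\frac12\ge q/2$.

The terms of Equation 18 with $|e_{I^r}|<1/(4r^2)$ contribute less than $1/4$ in total. Every other term satisfies $|e_{I^r}|\le64r^6\omega(e_{I^r})$. Therefore $q\lesssim\sum_rr^6\omega(e_{I^r})$.

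A pair of lifted length at least $2L_j$ straddles some arc of level $j$. Consequently,

$$N\mathcal E(S,T)\lesssim NL_0^2+\sum_{j\ge0}\ \sum_{I\text{ of level }j}|I|^2\sum_{r\ge1}r^6\omega(e_{I^r}).$$

An arc $I'$ is the $r$-th ancestor of at most $2^r$ arcs, each of squared length $4^{-r}|I'|^2$. Since $\sum_r r^62^{-r}$ converges, Equation 17 follows.

**The decoder:** The mean responses satisfy $c_I(S)=(\Lambda_I^+/\lambda_j)^\nu-(\Lambda_I^-/\lambda_j)^\nu$. Define $\hat c_I$ by replacing these means with the observed counts. The decoder reports a scene $\hat S$ minimizing

$$\Phi(T)=\sum_I|I|^2\omega\big(c_I(T)-\hat c_I\big).$$

Since $\omega(a+b)\le16(\omega(a)+\omega(b))$, Equation 17 gives $N\mathcal E(S,\hat S)\lesssim NL_0^2+\Phi(S)$.

For a Poisson variable $r$ with mean $\Lambda$, we have $\|r^\nu-\Lambda^\nu\|_4\lesssim\max(1,\Lambda)^{\nu-1/2}$. This is immediate for $\Lambda\le1$. For $\Lambda>1$, each fixed $L^p$ norm of $r-\Lambda$ is $O(\sqrt\Lambda)$, and

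$$|r^\nu-\Lambda^\nu|\lesssim\Lambda^{\nu-1}|r-\Lambda|+\mathbf 1\{\nu>1\}|r-\Lambda|^\nu.$$

Put $\gamma=2-1/\nu$. If $I$ and its neighbors contain $M\ge1$ items, we obtain $\|\hat c_I-c_I\|_4^2\lesssim M^\gamma/\lambda_j$. If they contain none, the error is zero. Let $n_I$ be the number of items in $I$. Using $\mathbb E\,\omega(X)\le\omega(\|X\|_4)$, and charging each arc to the fullest of itself and its neighbors,

$$\mathbb E\,\mathcal E\lesssim\frac1J\Big(1+\frac ZN\Big),\qquad Z=\sum_{j\ge1}4^j\sum_{\substack{I\text{ of level }j\\ n_I>0}}\omega\Big(\sqrt{n_I^\gamma/\lambda_j}\Big). \tag{19}$$

**Summation ($\gamma=1$):** Choose

$$a_j=\max\Big(2^{-j/2},\ \max_{1\le i\le j}\frac{2^{-(j-i)/2}}{\kappa(2^i)}\Big).$$

Monotonicity of $\kappa$ gives $\sum_{i\ge1}1/\kappa(2^i)\le2$, so $\sum_ja_j\lesssim1$. Also, $\lambda_{j+1}\ge2^{3/2}\lambda_j$.

With $v_I=n_I/\lambda_j$, the contribution of $I$ to $Z$ is $(n_I/a_j)\min(v_I^{-1/2},v_I)$. Level $j$ contributes at most $N^2/(4^ja_j^2)\le N^22^{-j}$, so the levels above $\log_2N$ contribute $O(N)$. At the other levels, $1/a_j\le\kappa(N)$. Since $\kappa\ge1$, it remains to show that

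$$\sum_In_I\min(v_I^{-1/2},v_I)\lesssim N. \tag{20}$$

For each integer $m$, consider the class of arcs with $2^m\le v_I<2^{m+1}$. Let $I$ be maximal in this class. It contains at most $2^r$ members of the class that are $r$ levels lower, and each holds at most $2\cdot2^{-3r/2}n_I$ items. Maximal arcs are disjoint, so the sum of $n_I$ over the class is $O(N)$. Summing over $m$ with weights $\min(2^{-m/2},2^{m+1})$ proves Equation 20, and hence (a).

**Nonlinear mixing:** We use $\omega(u)\le|u|^q$, valid for $1\le q\le4$.

If $\gamma<1$, take $a_j=(1+j)^{-2}$ and $q=\min(4,2/\gamma)>2$. Then $n_I^{\gamma q/2}\le n_I$, so $Z\le N\sum_j4^j\lambda_j^{-q/2}\lesssim N$.

If $\gamma>1$, put $j_*=\lceil\log_4N^\gamma\rceil$ and $a_j=(1+j)^{-2}+(1+|j-j_*|)^{-2}$. For $2/\gamma\le q\le4$, the sum of $n_I^{\gamma q/2}$ over one level is at most $N^{\gamma q/2}$. Level $j$ therefore contributes at most

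$$CN^\gamma\,4^{(j-j_*)(1-q/2)}(1+|j-j_*|)^q.$$

Use $q=2/\gamma<2$ for $j\le j_*$ and $q=4$ otherwise. Both series converge, so $Z\lesssim N^\gamma$. Equation 19 now gives (b). ∎

### A multiscale code in higher dimensions

**Proposition 4.** *Under summation, for every $d$, $N\ge2$ and $J>0$, some code with $J(f)\le J$ has $R_N^-(f)\lesssim(\log N)^2/J$.*

*Proof.* For finite measures $\alpha,\alpha'$, let $D_t(\alpha,\alpha')$ be the least total unmatched mass, on both sides, in a partial transport that moves mass by at most $t$. This quantity is subadditive under sums of measures. Composing transports gives $D_{2t}(\alpha,\alpha'')\le D_t(\alpha,\alpha')+D_t(\alpha',\alpha'')$. By the integrality of bipartite matching, $D_t$ is an integer for multisets. For two scenes it equals $2N\,\mathrm{miss}_t$.

**The code:** Let $L_j=2^{j-n-1}$ for $0\le j\le n$. At each point $q$ of the grid of spacing $L_j$, place two neurons, called *pilot* and *main*. Both have the tuning curve

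$$\lambda_j\prod_{m=1}^d\cos^2\frac{\pi(s_m-q_m)}{2L_j}\quad\text{for }\|s-q\|_\infty\le L_j,$$

and zero elsewhere. Each family sums to $\lambda_j$. We may thus regard each item as independently emitting a Poisson($\lambda_j$) number of spikes in each family, all located within $r=\sqrt d\,L_j$ of it.

Put $j_N=\lceil2\log_2N\rceil$ and $\lambda_j=2\log(2N)\,4^j/\max(1,j-j_N)^2$. Then $J(f)\lesssim(\log N)^2/L_0^2$. Unless the proposition is trivial, we can arrange that $J(f)\le J$ and $L_0^2\asymp(\log N)^2/J$.

**Decoding one level:** Join pilot spikes within $5r$ of each other, and assign each main spike to the nearest connected component. For a component $P$, let $Y_P$ put mass $1/\lambda_j$ at each of its main spikes. Set $t_j=22r$. Choose a multiset $T_P$ of at most $N$ points minimizing $D_{t_j}(T_P,Y_P)$, and let $T_j=\sum_PT_P$.

Except with probability $Ne^{-\lambda_j}\lesssim\lambda_j^{-2}$, every item emits a pilot spike. Condition on such a pilot outcome. Each item then belongs to one component, and all its main spikes are assigned there. Let $S_P$ be the items of $P$, and write $D=D_{t_j}(S_P,Y_P)$. The integer $D_{2t_j}(S_P,T_P)$ is at most $2D$, and is therefore at most $16\,\omega(D)$.

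Joining items within $7r$ of each other makes $S_P$ connected. The vertices of any connected graph can be ordered so that consecutive vertices are at most three edges apart (Karaganis, 1968). Order $S_P$ in this way, and let $y_i$ be the mass of the main spikes of item $i$. The $y_i$ are independent, with mean one and variance $1/\lambda_j$.

Move along this order, closing a block as soon as its sum of $y_i-1$ exceeds one in absolute value. Let $Z_B$ be the sum for block $B$, including a possible final unclosed block. Within a block, transport item mass to spike mass monotonically. All proper partial sums lie in $[-1,1]$, so item $i$ sends mass only to spikes of items $i-1$, $i$ and $i+1$. These are within $22r$, and hence $D\le\sum_B|Z_B|$.

If some block is closed, then $D\le2\sum_BZ_B^2$. Otherwise $D\le|Z_B|\le1$ for the only block. In both cases, $\omega(D)\le2\sum_BZ_B^2$. Orthogonality of martingale increments gives $\mathbb E\sum_BZ_B^2=|S_P|/\lambda_j$. We also have $D\le\sum_i|y_i-1|$, which gives $\mathbb E\,\omega(D)\lesssim|S_P|^4/\lambda_j^2$. Summing over components and including the exceptional event,

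$$\mathbb E\min\big(2N,D_{2t_j}(S,T_j)\big)\lesssim\min\big(N/\lambda_j,\ N^4/\lambda_j^2\big).$$

**Combining the levels:** Report a scene $\hat S$ minimizing $\sum_jL_j^2\min(2N,D_{2t_j}(\hat S,T_j))$. By the triangle inequality and minimality, $\sum_jL_j^2D_{4t_j}(S,\hat S)$ is at most twice the value of this criterion at $S$. Therefore

$$\mathbb E\,\mathcal E^-\lesssim L_0^2+\sum_{j\le j_N}\frac{L_j^2}{\lambda_j}+\sum_{j>j_N}\frac{N^3L_j^2}{\lambda_j^2}\lesssim L_0^2.\qquad∎$$

## Results

### The optimal set size law

We first consider circular stimuli, such as orientation or direction of motion. Let $R_N^*(J)$ be the infimum of $R_N(f)$ over all codes with $J(f)\le J$. For one stimulus it has order $1/J$, so $JR_N^*(J)$ measures the set size effect that no code can avoid.

Besides the power sum of Equation 1, we consider the power mean $\Lambda_k=(N^{-1}\sum_if_k(s_i)^\nu)^{1/\nu}$. This is the rule of Britten and Heuer (1999) with the normalization used by Orhan and Ma (2015).

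**Theorem 1.** *Let $d=1$ and $N\ge2$. Up to constant factors depending only on $\nu$, the cost $JR_N^*(J)$ is as follows.*

| Exponent | Power sum ($J\ge N^3$) | Power mean ($J\ge N^5$) |
|---|---|---|
| $1/2\le\nu<1$ | $1$ | $N^{1/\nu}$ |
| $\nu=1$ | $\log N$ | $N\log N$ |
| $\nu>1$ | $N^{1-1/\nu}$ | $N$ |

*For $J\ge N^3$, the lower bound $R_N(f)\ge R_N^-(f)\gtrsim(\log N)/J$ also holds for arbitrary weights in Equation 2, and in every dimension.*

*Proof.* To obtain the logarithmic lower bound, sum Equation 8 over $L=2^m/\sqrt J$ with $1\le4^m\le c_0\sqrt N$. For large $N$ there are at least $c\log N$ such scales, while the right sides sum to $O(J)$ by Equation 7. Proposition 1(a) covers bounded $N$.

For the matching upper bound, apply Proposition 3(a) with $\kappa(N')=2(1+\log N)$ for $N'\le N$ and $\kappa(N')=2(1+\log N)N'$ for $N'>N$. The other power sum entries follow from Propositions 1(a), 1(b) and 3(b).

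Finally, the power mean of $f$ is the power sum of $N^{-1/\nu}f$, whose Fisher information is $N^{-1/\nu}J(f)$. This gives the last column. ∎

Thus linear mixing causes an unbounded set size effect even when total activity grows in proportion to the number of stimuli. Under averaging, the loss of gain adds a separate factor of $N$.

### The set size curves that a single code can achieve

Theorem 1 allows the code to depend on $N$. A real population must use the same tuning curves at all set sizes. Call a nondecreasing function $\kappa>0$ *achievable* if there is a constant $C_\kappa$ with the following property: for every $J$, one code with $J(f)\le J$ has $R_N(f)\le C_\kappa\,\kappa(N)/J$ for all $N$.

**Theorem 2.** *Under Equation 2, every code with $J(f)\le J$ satisfies*

$$\sum_{N\le J^{1/3}}\frac1{N\,R_N(f)}\lesssim J. \tag{21}$$

*Under summation on the circle, $\kappa$ is achievable if and only if*

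$$\sum_{N\ge1}\frac1{N\kappa(N)}<\infty.$$

*Proof.* For $N\ge N_0$ with $16^m\le N<16^{m+1}$, apply Equation 8 at $L=2^m\sqrt{c_0/J}$. It gives $1/R_N(f)\lesssim J_L+4^{-m}J$. The sum of $1/N$ over each such range is bounded. Equation 7, with Proposition 1(a) for $N<N_0$, now gives Equation 21. Letting $J\to\infty$ proves necessity. Sufficiency is Proposition 3(a), after rescaling $\kappa$. ∎

Equation 21 plays the role of Kraft's inequality: precision at different set sizes is paid for from one budget. In particular, the cost $\log N$ can be attained at each set size but not at all of them together. A cost growing as $\log N\,(\log\log N)^2$ is achievable.

### Optimal codes use many tuning widths

Suppose that a linearly mixing code has $J(f)\le J$ and $R_N(f)\le K(\log N)/J$, where $K$ is fixed, $N$ is large and $J\ge N^3$. Equation 8 then implies

$$J_L\gtrsim\frac J{K\log N}\qquad\text{whenever}\qquad CK\log N\le JL^2\le c_0\sqrt N.$$

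This range contains of order $\log N$ octaves. Each must receive at least a fixed fraction of an equal share of the Fisher information. A diversity of effective tuning widths is therefore necessary for optimal coding.

### Generalization to multidimensional stimuli

**Theorem 3.** *Let $d\ge3$, $N\ge2$ and $J\ge N^3$. Under Equation 2, every code with $J(f)\le J$ has mean squared error $R_N(f)\gtrsim(\log N)^2/J$. Under summation,*

$$\inf_{J(f)\le J}R_N^-(f)\asymp\frac{(\log N)^2}J.$$

*Proof.* Combine Propositions 2 and 4 with $R_N\ge R_N^-$. ∎

The two logarithms have different origins. The first appears because the code must divide its information among $\log N$ scales. The second appears because a clustered scene can incur the resulting error at $\log N$ scales simultaneously. On the circle, Equation 20 prevents this accumulation.

## Discussion

We have determined how accurately any Poisson population with a given Fisher information can represent a set of circular stimuli, under linear and power-law mixing. The results support the proposal of Orhan and Ma (2015) that mixing alone produces set size effects, and they show that the unavoidable effect of summation is only logarithmic. For power means with $\nu>1$, the optimal precision falls as $1/N$, the law associated with sample-size and normalization accounts (Palmer, 1990; Bays, 2014). Plain averaging falls short of that law by a logarithm.

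The design of the code matters greatly. With the fixed smooth tuning studied by Hundrieser et al. (2025), squared error cannot decrease faster than $J^{-1/N}$ as the gain increases. With tuning adapted to $J$, it decreases as $1/J$ for every $N$. Multiscale codes are already known to improve the resolution of a single variable (Mathis et al., 2012). Our results give a separate reason for them, which persists when single-stimulus information is held fixed.

The closest result in form to Theorem 2 is due to Pegoraro (2026). He characterizes the attainable inverse bounds for Lipschitz kernel mean embeddings by an integral criterion, and realizes them by combining dilated feature maps. That theory is deterministic and concerns arbitrary measures, whereas the laws here depend on Poisson noise and on the integer number of items. Our arguments also draw on two familiar ideas. Equation 17 is related to dyadic bounds on transport distance (Fournier and Guillin, 2015). The second moment calculation in Proposition 2 adapts the method used to hide a random path in a tree (Arias-Castro et al., 2008).

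Several limits of the analysis should be noted. The laws concern worst-case scenes at high precision, with independent spike counts, and their unspecified constants do not give numerical predictions at small set sizes. We also scored the set of reported values. Our lower bounds remain valid if each value must be assigned to a labeled item, as in the two-group model of Orhan and Ma (2015), but our upper bounds do not address that binding problem.

Two mathematical questions remain open. For $d=2$, we have shown only that the optimal cost for $\mathcal E^-$ lies between $\log N$ and $\log^2N$. For $d\ge2$, our upper bound concerns $\mathcal E^-$, and we have not proved the corresponding upper bound for $\mathcal E$.
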